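# Decaying Propensity Scores without Joint Sub-Gaussianity: A Critical Moment and a Geometric-Mean Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double robust semi-supervised inference divides by an estimated propensity score (PS), which must therefore be accurate in relative terms. For an $s$-sparse offset logistic model with $p$ covariates and $n$ expected labels, Zhang, Chakrabortty and Bradic obtain the rate $\sqrt{s\log p/n}$ for every $L_k$ norm of the relative error. They assume a jointly sub-Gaussian covariate vector. We determine what is possible under their weaker hypotheses: sub-Gaussian coordinates, a sub-Gaussian true index and restricted strong convexity.

Suppose the labeling fraction decays, $s\to\infty$, $s\log p=o(n)$ and $p\ge s^3$. Then their rate is attainable if and only if $k<4$, and we find the minimax exponent for $k\ge4$. The Lasso with the usual conservative penalty misses the rate for every $k\ge2$.

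We then drop the condition on the index. Let $N$ be the sample size, and let $\bar\pi_N$ and $a_N$ be the arithmetic and harmonic means of the PS. Over an explicit range of $\bar\pi_N/a_N$, the minimax truncated squared error of the log PS is $s\log p/(N\sqrt{a_N\bar\pi_N})$, up to a logarithm. For bounded outcomes and under a tail condition, this gives inference on the mean with a product sparsity condition governed by $N\bar\pi_N$ rather than $Na_N$. Our estimator uses exhaustive search and known tuning quantities.

## 1 Introduction

In semi-supervised (SS) inference one observes $N$ independent copies of $(R,RY,X)$, where $X\in\mathbb R^p$ and $R\in\{0,1\}$ records whether the outcome $Y$ was labeled. Zhang, Chakrabortty and Bradic [15] study estimation of $\theta_0=\mathbb E(Y)$ when labels are missing at random and the PS $\pi_N(X)=\mathbb P(R=1\mid X)$ decays with $N$. Two averages of the PS enter their theory:
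$$\bar\pi_N=\mathbb E\{\pi_N(X)\},\qquad a_N=1/\mathbb E\{\pi_N^{-1}(X)\}.$$
The expected number of labels is $n=N\bar\pi_N$. Their double robust SS (DRSS) estimator converges at rate $(Na_N)^{-1/2}$.

For an $s$-sparse offset logistic PS fitted by the Lasso, Theorem 4.2 of [15] proves
$$\left\|1-\frac{\pi_N}{\widehat\pi_N}\right\|_{k,\mathbb P_X}=O_p(r_N)\quad\text{for every }k>0,\qquad r_N:=\sqrt{\frac{s\log p}{n}}. \tag{1.1}$$
The bound on the coefficients in that theorem needs only the individual covariates and the true index to be sub-Gaussian. The proof of (1.1) needs every linear combination of the covariates to be sub-Gaussian. The authors point out this gap in a remark. We ask whether any estimator can close it.

**Why the gap matters.** Bounded covariates may be nearly independent in most of a population and move together in a small subgroup. Within the subgroup, many small coefficient errors add up. If the subgroup is also rarely labeled, it receives large inverse weights exactly where the fitted PS is least reliable. Joint sub-Gaussianity excludes this situation, while boundedness does not.

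### 1.1 Related Literature

Owen [8] and Wang [13] analyze imbalanced logistic regression in fixed dimension. The closest work is [15], which uses the framework of Negahban et al. [7]. Its sequel [16] relaxes sparsity and specification requirements. It constrains the fitted index to be bounded and expresses nuisance rates through $Na_N$. Cross-fitting and product rate conditions are treated in [2].

Raskutti, Wainwright and Yu [10] give minimax rates for sparse linear regression in coefficient and squared prediction loss. Under covariate shift, Ma, Pathak and Wainwright [6] show that reweighted kernel regression behaves, up to logarithms, as if the sample size were divided by the second moment of the density ratio. In our notation that sample size is $Na_N$. Ge et al. [4] show that unweighted maximum likelihood is optimal for well-specified parametric models in large samples. Schmidt-Hieber and Zamolodtchikov [12] derive transfer rates from local error bounds for Lipschitz regression. We know of no earlier result giving the critical moment or the sample size found here.

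Our proofs use several known devices:

- Maurey's sparse approximation [9], applied at a fixed accuracy as in the margin bounds of [11];
- minimum distance selection in the manner of Yatracos [14];
- pointwise comparison across scales, following Lepski [5];
- hiding a sum among many small coefficients, as in the lower bounds for dense linear functionals in [1, 3].

### 1.2 Our Contributions

Throughout, $r_N\to0$ and restricted strong convexity (RSC) holds. The lower bounds also require $\bar\pi_N\to0$, $s\to\infty$ and $p\ge s^3$. Write $T_N=\min(s,r_N^{-2})$.

**The critical moment.** With sub-Gaussian coordinates and a sub-Gaussian true index, the minimax relative error has order
$$r_N\quad(k<4),\qquad r_N\,T_N^{1/2-2/k+o(1)}\quad(k\ge4).$$
The order $r_N$ already fails at $k=4$. For the Lasso with the usual conservative penalty it fails at $k=2$ (Theorems 3.1 and 4.2).

**The sample size for estimating the PS.** Suppose we assume only that the labeled covariates have sub-Gaussian coordinates. For $\bar\pi_N/a_N$ between a large constant and $T_N^2$, the effective sample size for the log PS is $N\sqrt{a_N\bar\pi_N}$, up to a logarithm. The truncated squared error of the Lasso can be larger by a factor $\sqrt{T_N}$, even when $a_N\asymp\bar\pi_N$ (Theorem 4.3).

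**Inference for the mean.** Suppose the outcome is bounded and follows a sparse model with a standard $\ell_1$ pilot. Under a tail condition on $1/\pi_N$, the DRSS estimator with our nuisance estimates has its efficient linear expansion when $s\,s_m\log^2p\,\log^4n=o(N\bar\pi_N)$, where $s_m$ is the outcome sparsity. The ratio $a_N/\bar\pi_N$ may tend to zero (Theorem 5.1).

### 1.3 Organization

Section 2 gives the assumptions and Section 3 the lower bounds. Section 4 constructs and analyzes the estimator. Section 5 applies it to the mean, and Section 6 lists open questions. All proofs are in Appendix A.

### 1.4 Notation

Let $\vec X=(1,X^T)^T$, $g(u)=e^u/(1+e^u)$ and $\varrho(u)=\log(1+e^u)$. The law of $X$ is $\mathbb P_X$, and its law given $R=1$ is $\mathbb Q$. Set
$$w=\frac{d\mathbb P_X}{d\mathbb Q}=\frac{\bar\pi_N}{\pi_N},\qquad \chi_N=\mathbb E_{\mathbb Q}(w^2)=\frac{\bar\pi_N}{a_N}.$$
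Integrals and norms under $\mathbb P_X$ or $\mathbb Q$ hold the training data fixed. We write $\|U\|_{\psi_2}\le\sigma$ if $\mathbb E\exp(U^2/\sigma^2)\le2$. The constants $c,C$ do not depend on $N$ and may change between lines. "With probability approaching one" is abbreviated w.p.a. 1.

## 2 Problem setup

The PS follows the offset logistic model
$$\pi_N(X)=g(\log\bar\pi_N+\vec X^T\gamma_0).$$
We let $N,p\to\infty$ with $1\le s\le p$ and $r_N\to0$.

**Assumption 2.1 (Marginal tails and RSC).**

(a) The support $S$ of $\gamma_0$ has at most $s$ elements.

(b) Under $\mathbb Q$, each coordinate of $\vec X$ has $\psi_2$ norm at most $\sigma$.

(c) Let $F_i=\vec X_i^T\gamma_0$, and let $\mathcal I$ be a prespecified subsample containing a fixed positive fraction of the data. Then, w.p.a. 1,
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\{\varrho(F_i+\vec X_i^T\Delta)-\varrho(F_i)-g(F_i)\vec X_i^T\Delta\}\ge\kappa\|\Delta\|_2^2$$
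for all $\Delta$ with $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$ and $\|\Delta\|_2\le1$.

**Assumption 2.2 (Sub-Gaussian index).** Under $\mathbb P_X$, $\|\vec X^T\gamma_0\|_{\psi_2}\le\sigma$.

Part (c) is the RSC hypothesis of [15], applied to subsamples. In [15] the marginal tail condition is imposed under $\mathbb P_X$. Together with Assumption 2.2 it implies (b), with a larger constant, by the Cauchy–Schwarz inequality and $d\mathbb Q/d\mathbb P_X\le\exp(\vec X^T\gamma_0)$.

Let $\bar R$ be the labeled fraction in $\mathcal I$. The *offset Lasso* of [15] is
$$\check\gamma\in\arg\min_\gamma\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}\{\varrho(\log\bar R+\vec X_i^T\gamma)-R_i\vec X_i^T\gamma\}+\lambda_N\|\gamma\|_1,$$
with fitted PS $g(\log\bar R+\vec X^T\check\gamma)$. The following variant of their coefficient bound does not need Assumption 2.2.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $\lambda_N=C_1\sqrt{\bar\pi_N\log p/N}$, with $C_1$ large enough. For a constant $C_0\ge1$, w.p.a. 1,*
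$$\|\check\gamma-\gamma_0\|_1\le\rho:=C_0\sqrt s\,r_N.$$

We treat $s,\bar\pi_N,\sigma,\kappa$ as known when tuning our estimator. The lower bounds hold even if the law of $X$ is also known.

## 3 Lower bounds for the relative error

**Theorem 3.1.** *Let $\bar\pi_N\to0$, $s\to\infty$, $r_N\to0$ and $p\ge s^3$, and fix $k>0$. All laws below have $X\in[-1,1]^p$ and $\|\gamma_0\|_2\le C$. They satisfy Assumptions 2.1 and 2.2 with absolute constants.*

*(a) For any estimators $\widehat\pi_N$ there is a sequence of such laws under which, for large $N$ and with probability at least $1/2$,*
$$\left\|1-\frac{\pi_N}{\widehat\pi_N}\right\|_{k,\mathbb P_X}\ge
\begin{cases}c\,r_N,&k<4,\\[2pt] c\,r_N\,T_N^{1/2-2/k}\exp\{k^{-1}\sqrt{\log T_N}\},&k\ge4.\end{cases}$$

*(b) Let $\widehat\pi_N$ be the offset Lasso fit with $C_1\sqrt{\bar\pi_N\log p/N}\le\lambda_N\le\bar\pi_N$, where $C_1$ is a large enough constant. There is a sequence of such laws under which, w.p.a. 1,*
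$$\left\|1-\frac{\pi_N}{\widehat\pi_N}\right\|_{k,\mathbb P_X}\ge c\,r_N\,T_N^{1/2-1/k}\exp\{k^{-1}\sqrt{\log T_N}\}.$$

Since $T_N\to\infty$, the rate in (1.1) is impossible for $k\ge4$, and it fails for the Lasso when $k\ge2$.

**Remark 3.1 (Where the exponents come from).** The construction has a subgroup in which the active covariates coincide in batches of size $t$. The error there is $r_N\sqrt t$. The Lasso examines one coordinate at a time and overlooks the subgroup when its share of the labels is $1/t$. Every procedure fails when that share is $1/t^2$. In the example for (b), the Lasso selects none of these covariates, so truncation or refitting on the selected variables does not help.

**Remark 3.2 (Well-conditioned designs).** The obstruction does not depend on a large eigenvalue. Fix $q\ge2$ and require in addition that $\sup_{\|v\|_2=1}\|\vec X^Tv\|_{q,\mathbb P_X}\le C$. The proof then gives the lower bound $c\sqrt{s/n}\,T_N^{1/2-q/k}$ for every estimator. For $q=2$, the power of $T_N$ is the one in part (a).

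## 4 A multiscale refinement of the PS

### 4.1 Construction

We describe the procedure generally, because it will also be applied to the outcome. The input is a pilot $\check\gamma$ and an independent sample of pairs $(W_i,X_i)$ with
$$W\in[0,1],\qquad \mathbb E(W\mid X)=\nu_\star(X)=G(\vec X^T\gamma_0).$$
The link $G:\mathbb R\to(0,1]$ is known, and $\log G$ is 1-Lipschitz.

Let $\delta_j=2^jr_N$ for $0\le j\le J$, where $J$ is the largest integer with $\delta_J\le1$.

**Step 1: one fit at each scale.** If $\delta_j\ge4\sigma\rho(j+1)$, put $\widehat\nu_j(x)=G(\vec x^T\check\gamma)$. Otherwise set
$$M_j=\left\lceil\frac{32\sigma^2\rho^2(j+1)^2}{\delta_j^2}\right\rceil,\qquad h_j=\frac{8M_j\log(2p+3)}{\delta_j^2},\qquad d_j(y,y')=\left|\log\frac{y+h_j}{y'+h_j}\right|.$$
Let $\mathcal N_j$ consist of the functions
$$x\mapsto G\Big(\vec x^T\Big\{\check\gamma+\frac\rho{M_j}\sum_{l=1}^{M_j}v_l\Big\}\Big),\qquad v_l\in\{0,\pm e_1,\dots,\pm e_{p+1}\}.$$
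Let $\mathcal A_j$ consist of the sets $\{x:\nu(x)>e^{7\delta_j}\nu'(x)\}$ with $\nu,\nu'\in\mathcal N_j$. Write
$$S_\nu(A)=\sum_i\nu(X_i)1_A(X_i),\qquad S_W(A)=\sum_iW_i1_A(X_i),$$
and choose
$$\widehat\nu_j\in\arg\min_{\nu\in\mathcal N_j}\ \max_{A\in\mathcal A_j}d_j\{S_\nu(A),S_W(A)\}.$$

**Step 2: combining the scales.** Put $u_J=\log\widehat\nu_J$. For $j=J-1,\dots,0$, let $u_j(x)$ be the projection of $\log\widehat\nu_j(x)$ onto
$$[u_{j+1}(x)-8\delta_{j+1},\ u_{j+1}(x)+8\delta_{j+1}].$$
The output is $\widetilde\nu=\exp(u_0)$. At each $x$ it lies between the smallest and the largest $\widehat\nu_j(x)$.

To estimate the PS, compute the offset Lasso on half of the data. Apply the procedure to the other half with $W=R$ and $G(u)=g(u+\log\bar\pi_N)$. Call the result $\widetilde\pi_N$.

### 4.2 Rates for the relative error

The basic guarantee holds under the labeled law and needs no lower bound on the PS.

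**Theorem 4.1.** *Let Assumption 2.1 hold and put $\mathcal E=|\log(\widetilde\pi_N/\pi_N)|$. Then, w.p.a. 1,*
$$\mathbb Q(\mathcal E>zr_N)\le\frac{C\log^2z}{z^4}\exp\left(-\frac{cz^2}{s\log^2z}\right)\quad\text{for all }2\le z\le1/r_N, \tag{4.1}$$
$$\mathbb E_{\mathbb Q}\min(1,\mathcal E)^4\le Cr_N^4\log^3(2T_N). \tag{4.2}$$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Put $\widehat\pi_N=\max(\widetilde\pi_N,\phi)$, where $\phi=\bar\pi_N\exp[-\{\log(1/r_N)\}^{2/3}]$. For any fixed $k,\eta>0$, w.p.a. 1,*
$$\left\|1-\frac{\pi_N}{\widehat\pi_N}\right\|_{k,\mathbb P_X}\le\begin{cases}Cr_N,&k<4,\\[2pt] Cr_N\,T_N^{1/2-2/k+\eta},&k\ge4,\end{cases}$$
*and*
$$\mathbb E_{\mathbb P_X}\left[\frac{a_N}{\pi_N}\left(1-\frac{\pi_N}{\widehat\pi_N}\right)^2\right]\le Cr_N^2.$$

**Remark 4.1 (Consequence for DRSS inference).** The case $k=2$ and the last display are the two PS rate conditions in the main DRSS theorem of [15]. Both now hold at the original rates without joint sub-Gaussianity.

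### 4.3 General overlap

Assumption 2.2 forces $a_N\asymp\bar\pi_N$, so it cannot reveal which of these averages governs estimation of the PS. We now drop it and use the loss
$$L(\widehat\pi_N)=\mathbb E_{\mathbb P_X}\min\{1,\log^2(\widehat\pi_N/\pi_N)\}.$$

**Theorem 4.3.** *(a) Under Assumption 2.1, if $a_N>0$, then w.p.a. 1*
$$L(\widetilde\pi_N)\le C\,\frac{s\log p}{N\sqrt{a_N\bar\pi_N}}\,\log^{3/2}(2T_N).$$

*(b) Assume the scaling of Theorem 3.1. Let $\chi$, possibly depending on $N$, satisfy $\chi_0\le\chi\le T_N^2$, where $\chi_0$ is a large absolute constant. For any estimators there is a sequence of laws with $X\in[-1,1]^p$, $\|\gamma_0\|_2\le C$ and $c\chi\le\bar\pi_N/a_N\le\chi$, satisfying Assumption 2.1, under which*
$$L(\widehat\pi_N)\ge c\,\frac{s\log p}{N\sqrt{a_N\bar\pi_N}}$$
*with probability at least $1/2$ for large $N$.*

*(c) If also $\chi\le T_N$, there is a sequence of such laws under which the Lasso of Theorem 3.1(b) satisfies, w.p.a. 1,*
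$$L(\widehat\pi_N)\ge c\sqrt{T_N}\,\frac{s\log p}{N\sqrt{a_N\bar\pi_N}}.$$

**Remark 4.2 (Reading the geometric mean).** The rate factors as
$$s\sqrt{\frac{\log p}{N\bar\pi_N}}\ \times\ \sqrt{\frac{\log p}{Na_N}}.$$
The first factor is the $\ell_1$ uncertainty in the coefficients, which all labels help to reduce. The second is the noise level of inverse-weighted covariate averages.

## 5 Semi-supervised inference for the mean

**Assumption 5.1 (Outcome model).** We have $R\perp Y\mid X$, $Y\in[0,1]$ and $m(X):=\mathbb E(Y\mid X)=G_0(\vec X^T\beta_0)$ for a known 1-Lipschitz link $G_0:\mathbb R\to[0,1]$. For some $1\le s_m\le p$, a pilot computed on a fixed fraction of the data satisfies $\|\check\beta-\beta_0\|_1\le C_0s_m\sqrt{\log p/n}$ w.p.a. 1.

The last requirement is the usual Lasso guarantee for an $s_m$-sparse model under RSC in the labeled sample [7].

We refine $\check\beta$ on held-out labeled observations. The procedure is run with $W=(1+Y)/2$ and $G=(1+G_0)/2$, and with $(s_m,2\sigma)$ in place of $(s,\sigma)$. Put $\widehat m=2\widetilde\nu-1$. Define
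$$\phi_N(v)=\sqrt{a_N\bar\pi_N}\;\frac{v\log p\,\log^2n}{n},\qquad \Lambda_N(x)=a_N\,\mathbb E\big[\pi_N^{-1}(X)1\{\pi_N(X)<x\}\big],$$
and set $\widehat\pi_N=\max\{\widetilde\pi_N,\phi_N(s)\}$. This floor treats $a_N$ as known. With both nuisances cross-fitted over a fixed number of equal folds, the DRSS estimator of [15] is
$$\widehat\theta_{\rm DRSS}=\frac1N\sum_{i=1}^N\left[\widehat m(X_i)+\frac{R_i\{Y_i-\widehat m(X_i)\}}{\widehat\pi_N(X_i)}\right].$$

**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold, with $a_N>0$. Suppose*
$$s\,s_m\log^2p\,\log^4n=o(N\bar\pi_N),\qquad \Lambda_N\{\phi_N(\max(s,s_m))\}\to0. \tag{5.1}$$
*Let $\psi_i=m(X_i)-\theta_0+R_i\{Y_i-m(X_i)\}/\pi_N(X_i)$. Then*
$$\widehat\theta_{\rm DRSS}-\theta_0=\frac1N\sum_{i=1}^N\psi_i+o_p\{(Na_N)^{-1/2}\}.$$
*Suppose in addition that $\operatorname{Var}(Y\mid X)\ge c>0$ and*
$$\Lambda_N(C\sqrt{a_N/N})\to0\quad\text{for every }C>0. \tag{5.2}$$
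*Then $\{N/\operatorname{Var}(\psi_1)\}^{1/2}(\widehat\theta_{\rm DRSS}-\theta_0)\to\mathcal N(0,1)$ in distribution.*

**Remark 5.1 (The tail conditions).** Condition (5.2) is a Lindeberg condition for the oracle estimator. If $\max(s,s_m)\log p\,\log^2n=o(\sqrt n)$, the first part of (5.1) holds. In that case $\phi_N(\max(s,s_m))=o(\sqrt{a_N/N})$, so the second part follows from (5.2). In this range, estimating the nuisances requires no overlap condition beyond (5.2).

## 6 Discussion

Joint sub-Gaussianity can be removed from (1.1) for the moments that DRSS inference uses, if the estimator is changed. In the regime of Theorem 3.1, it cannot be removed for the fourth or higher moments. When $a_N\ll\bar\pi_N$, three sample sizes appear: $N\bar\pi_N$ for the coefficients, $N\sqrt{a_N\bar\pi_N}$ for the PS, and $Na_N$ for the DRSS estimator.

Several questions remain open. We do not know whether a polynomial-time method attains (4.1), and we have not treated adaptation to unknown $s$ or $a_N$. The rates may differ when $p$ is small relative to $s^2$. Subpolynomial factors remain between our bounds for $k\ge4$, and a logarithm remains in Theorem 4.3. Condition (5.1) is sufficient, and we do not claim that it is necessary.

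## A Proofs of main results

We write $r,T,\pi,\bar\pi$ without the subscript $N$.

### A.1 Auxiliary lemmas

**Lemma A.1 (Sparse approximation).** *Suppose each coordinate of $\vec X$ has $\psi_2$ norm at most $\sigma$ under a law $\mathbb Q_\star$. Let $\|\Delta\|_1\le\rho$, and let $M\ge2\sigma^2\rho^2/\tau^2$ be an integer. There exist $v_1,\dots,v_M\in\{0,\pm e_1,\dots,\pm e_{p+1}\}$ such that*
$$H=\vec X^T\Big(\frac\rho M\sum_lv_l-\Delta\Big)\quad\text{satisfies}\quad\mathbb E_{\mathbb Q_\star}e^{|H|/\tau}\le4.$$

*Proof.* Draw the $v_l$ independently from one distribution on this set with mean $\Delta/\rho$. For fixed $x$ and $U=\vec x^Tv_1$, symmetrization gives
$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le\mathbb E\cosh(2\lambda U)\le\mathbb Ee^{2\lambda^2U^2}.$$
Independence and Jensen's inequality then give
$$\mathbb E_ve^{\pm H/\tau}\le\left(\mathbb E_ve^{2\rho^2U^2/(M\tau)^2}\right)^M\le\mathbb E_ve^{U^2/\sigma^2}.$$
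The right side integrates to at most 2 under $\mathbb Q_\star$. Add the bounds for the two signs and choose a realization that does no worse than the average. ∎

**Lemma A.2 (Refinement).** *In the setting of Section 4.1, let the pilot be fixed with $\|\check\gamma-\gamma_0\|_1\le\rho$. Let the pairs be i.i.d. with $n':=\sum_i\mathbb EW_i\in[cn,n]$. Let $\mathbb Q_\star$ have density proportional to $\nu_\star$ with respect to the law of $X$, and suppose the coordinates of $\vec X$ have $\psi_2$ norm at most $\sigma$ under $\mathbb Q_\star$. With probability at least $1-C\log p/p$, the bounds (4.1) and (4.2) hold under $\mathbb Q_\star$ for $\mathcal E=|\log(\widetilde\nu/\nu_\star)|$.*

*Proof.* We first show that, for all $j\le J$,
$$\mathbb Q_\star\{|\log(\widehat\nu_j/\nu_\star)|>8\delta_j\}\le C(j+1)^216^{-j}\exp\left\{-\frac{c\,4^j}{s(j+1)^2}\right\}. \tag{A.1}$$

**Step 1: scales that use the pilot.** By convexity, $\vec X^T(\check\gamma-\gamma_0)$ has $\psi_2$ norm at most $\sigma\rho$. The left side of (A.1) is therefore at most $2e^{-64y}$, where
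$$y=\frac{\delta_j^2}{\sigma^2\rho^2}=\frac{4^j}{\sigma^2C_0^2s}\ge16(j+1)^2.$$
This gives (A.1) at these scales.

At every other scale, $4^j/\{s(j+1)^2\}\le C$, so the exponential factor in (A.1) can be ignored. There are $O(\log p)$ such scales. Fix one and drop the subscript on $\delta,M,h,d,\mathcal N,\mathcal A$. Since $\rho^2\log p=C_0^2nr^4$ and $\sigma\ge1$,
$$n16^{-j}\le h\le Cn(j+1)^216^{-j}. \tag{A.2}$$

**Step 2: concentration.** If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{\pm\delta S}\le\exp\{(e^{\pm\delta}-1)\mathbb ES\}$. Markov's inequality gives
$$\mathbb P(S>e^\delta\mathbb ES+\delta h)\le e^{-\delta^2h},\qquad \mathbb P(S<e^{-\delta}\mathbb ES-\delta h/2)\le e^{-\delta^2h/2}.$$
Since $\delta\le1$, it follows that $\mathbb P\{d(S,\mathbb ES)>\delta\}\le2(2p+3)^{-4M}$.

There are at most $2(2p+3)^{3M}$ sums $S_W(A)$ and $S_\nu(A)$ with $A\in\mathcal A$ and $\nu\in\mathcal N$. Except with probability $4/p$, all of them are within $d$-distance $\delta$ of their expectations, which we denote by $\bar S_W(A)$ and $\bar S_\nu(A)$. We work on this event. Note that $\bar S_W(A)=n'\mathbb Q_\star(A)$.

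**Step 3: a good candidate.** Apply Lemma A.1 with $\Delta=\gamma_0-\check\gamma$ and $\tau=\delta/\{4(j+1)\}$. Since $\log G$ is 1-Lipschitz, there is $\nu^\circ\in\mathcal N$ such that $H^\circ=\log(\nu^\circ/\nu_\star)$ satisfies $\mathbb E_{\mathbb Q_\star}e^{|H^\circ|/\tau}\le4$. In particular,
$$\mathbb Q_\star(|H^\circ|>\delta)\le16^{-j}. \tag{A.3}$$
For $y\ge0$ we have $y\le e^y-1\le\tau e^{y/\tau}$. Hence both $(e^{H^\circ}-e^\delta)_+$ and $(e^{-\delta}-e^{H^\circ})_+$ have $\mathbb Q_\star$-expectation at most $4e\tau e^{-\delta/\tau}\le\delta16^{-j}/2$. By (A.2), for every $A$,
$$e^{-\delta}\bar S_W(A)-\delta h/2\le\bar S_{\nu^\circ}(A)\le e^\delta\bar S_W(A)+\delta h/2.$$
Therefore
$$d\{\bar S_{\nu^\circ}(A),\bar S_W(A)\}\le\delta. \tag{A.4}$$

**Step 4: the selected candidate.** By the triangle inequality, the selection criterion is at most $3\delta$ at $\nu^\circ$, and hence at $\widehat\nu_j$. A second use of the triangle inequality gives
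$$d\{\bar S_{\widehat\nu_j}(A),\bar S_{\nu^\circ}(A)\}\le6\delta\quad\text{for all }A\in\mathcal A.$$
Apply this to $A_+=\{\widehat\nu_j>e^{7\delta}\nu^\circ\}$ and $A_-=\{\nu^\circ>e^{7\delta}\widehat\nu_j\}$, which both belong to $\mathcal A$. We obtain
$$(e^{7\delta}-e^{6\delta})\bar S_{\nu^\circ}(A_+)\le(e^{6\delta}-1)h,\qquad(1-e^{-\delta})\bar S_{\nu^\circ}(A_-)\le(e^{6\delta}-1)h.$$
Thus $\bar S_{\nu^\circ}(A_\pm)\le Ch$, and (A.4) gives $\mathbb Q_\star(A_\pm)\le Ch/n$. Together with (A.2) and (A.3), this proves (A.1).

**Step 5: combining the scales.** Suppose that, at a point $x$, $|\log(\widehat\nu_l/\nu_\star)|\le8\delta_l$ for all $l\ge j$. Projection onto an interval containing $\log\nu_\star(x)$ cannot increase the distance to $\log\nu_\star(x)$. Downward induction therefore gives $|u_j-\log\nu_\star|\le8\delta_j$ at $x$. Also $|u_0-u_j|\le8\sum_{l=1}^j\delta_l\le16\delta_j$. Hence $\mathcal E(x)\le24\delta_j$.

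For $z\ge24$, choose $j$ with $24\cdot2^j\le z<48\cdot2^j$ and sum (A.1) over $l\ge j$. Since $2^l/(l+1)$ is nondecreasing, this gives (4.1). For $z<24$, enlarge $C$.

Finally,
$$\mathbb E_{\mathbb Q_\star}\min(1,\mathcal E)^4\le16r^4+Cr^4\int_2^{1/r}\frac{\log^2z}{z}\,e^{-cz^2/(s\log^2z)}\,dz.$$
The range $z>2s$ contributes $O(1)$ to the integral, by $e^{-y}\le1/y$. The remaining range contributes at most $C\log^3(2T)$. ∎

**The hard family.** Assume the scaling of Theorem 3.1 and put $s_0=\lfloor(s-1)/2\rfloor$. Choose integers $t,K$ and real numbers $\epsilon,b$ with
$$2\le t\le T/3,\qquad K_0\le K\le\sqrt p/s,\qquad 0<\epsilon\le1/2,\qquad0\le b\le2\log s.$$
Set
$$B=\lfloor s_0/t\rfloor,\qquad\mu=c_0\sqrt{\log K/n},\qquad\delta=\mu t\sqrt B.$$
Here $K_0$ is a large absolute constant and $c_0\le1$ is a small one. Then $\delta\le1$ and $\delta^2\asymp ts\log K/n$.

Reserve $s_0$ *shift coordinates*. Form also $BK$ *blocks*, indexed by $(l,u)\in[B]\times[K]$. Each block consists of $t$ *cells* of $tK$ coordinates. This uses at most $s_0+s_0^2K^2\le p$ coordinates. Any remaining coordinates are independent random signs.

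Draw $D\sim\mathrm{Bernoulli}(\epsilon)$ and generate $X$ as follows.

- If $D=0$, all coordinates are independent random signs.
- If $D=1$, the shift coordinates equal $1\{b>0\}$. All coordinates in block $(l,u)$ equal one sign $\xi_{lu}$, and these signs are independent.

Each shift coordinate has coefficient $-b/s_0$. For $\omega\in[K]^B$, one coordinate in each cell of each block $(l,\omega_l)$ has coefficient $\mu$. All other slopes are zero. The intercept $\alpha$ is chosen so that $\mathbb E\pi(X)=\bar\pi$. It is the same for every member, because the law of the index is the same.

**Lemma A.3.** *For large $N$, every member of the family satisfies Assumption 2.1, $\|\gamma_0\|_2\le C$ and $\chi_N\asymp1+\epsilon e^b$, with absolute constants. If $\epsilon e^{b^2/2}\le C$, it also satisfies Assumption 2.2. Consider the event*
$$\mathbb P_X\{|\log(\widehat\pi/\pi)|\ge\delta/8\}\ge\epsilon/16. \tag{A.5}$$

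*(a) If $\epsilon e^{-b}\le t^{-2}$, then for every estimator (A.5) has probability at least $1/2$ under some member.*

*(b) If $\epsilon e^{-b}\le t^{-1}$, then for the Lasso of Theorem 3.1(b), (A.5) holds w.p.a. 1 under every member.*

*Proof.* **Step 1: the assumptions.** Write $\vec X^T\gamma_0=\alpha+F_0+F_1$, where $F_0$ comes from the shift coordinates and $F_1$ from the blocks. They are independent given $D$.

Given $D=0$, $F_0$ is a weighted sum of independent signs with variance $b^2/s_0\le C$. Given $D=1$, it equals $-b$. In either stratum $F_1$ is a weighted sum of independent signs with variance at most $\delta^2\le1$. Its weights are $\mu_0=\mu$ when $D=0$ and $\mu_1=t\mu$ when $D=1$. In the latter stratum, $F_1=t\mu\sum_l\xi_{l\omega_l}$.

The normalization gives $1\le e^\alpha\mathbb Ee^{F_0+F_1}\le Ce^\alpha$. Since $\mathbb P(F_0+F_1\ge0)\ge1/4$, it also gives $g(\log\bar\pi+\alpha)\le4\bar\pi$. Thus $|\alpha|\le C$. The claims about $\|\gamma_0\|_2$ and Assumption 2.2 follow, and
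$$\chi_N=\bar\pi+e^{-\alpha}\mathbb Ee^{-F_0-F_1}\asymp1+\epsilon e^b.$$

Parts (a) and (b) of Assumption 2.1 are immediate. For part (c) we use Lemma 4.3 of [15]. It gives RSC w.p.a. 1 when $s\log p=o(N)$ and the following hold with fixed constants: $\mathbb E\vec X\vec X^T$ is bounded below, the coordinates are sub-Gaussian, and the index and all unit linear forms have bounded fourth moments. These conditions hold given $D=0$. That stratum contains at least a third of the subsample w.p.a. 1, and the remaining summands in (c) are nonnegative.

**Step 2: two elementary bounds.** Let $\mathcal G$ be generated by $D$ and the shift coordinates. Put $z=\log\bar\pi+\alpha+F_0$ and $\pi_*=\mathbb E(\pi\mid\mathcal G)$. The function $\pi_*$ is common to the whole family.

The logarithms of $g$, $1-g$ and $g'$ are 1-Lipschitz. Hence $\pi_*\asymp g(z)$ and $1-\pi_*\asymp1-g(z)$. Moreover, flipping one sign in $F_1$ changes $\pi$ by at most
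$$C\mu_D\,g'(z)e^{|F_1|}. \tag{A.6}$$
We also have
$$\mathbb E\{g(z)1(D=0)\}\le C\bar\pi,\qquad\mathbb E\{g(z)1(D=1)\}\le C\bar\pi\epsilon e^{-b}. \tag{A.7}$$

**Step 3: the information bound for (a).** Reveal $D$ to the statistician. Draw $\omega$ uniformly, and choose the active coordinate of each selected cell uniformly and independently. Let $\mathbb P_*$ be the law of one observation when the PS is $\pi_*$, and let $L_\gamma$ be the likelihood ratio of a member against $\mathbb P_*$.

Take two members $\gamma,\gamma'$ with the same $\omega$, sharing $I$ active block coordinates. Then
$$\mathbb E_*(L_\gamma L_{\gamma'})=1+\mathbb E\,\frac{\operatorname{Cov}(\pi_\gamma,\pi_{\gamma'}\mid\mathcal G)}{\pi_*(1-\pi_*)}.$$
When $D=0$, the covariance equals the variance of the conditional mean of $\pi_\gamma$ given the shared signs. By the Efron–Stein inequality and (A.6), it is at most $CI\mu^2g'(z)^2$. When $D=1$, the two scores coincide, and the same argument gives $CBt^2\mu^2g'(z)^2$. By (A.7) and $\epsilon e^{-b}\le t^{-2}$,
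$$\{\mathbb E_*(L_\gamma L_{\gamma'})\}^N\le\exp\{Cn\mu^2(I+B)\}\le K^{(I+B)/32},$$
provided $c_0$ is small enough.

For independent draws given $\omega$, $I$ is binomial with parameters $tB$ and $1/(tK)$, so $\mathbb EK^I\le e^B$. Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. Thus the law of the data given $\omega$ has divergence at most $B+(B/32)\log K$ from $\mathbb P_*^{\otimes N}$. The mutual information between $\omega$ and the data satisfies the same bound.

**Step 4: separation for (a).** On $D=1$ the PS depends on the member only through $\omega$; denote it by $\pi_\omega$. Suppose $\omega$ and $\omega'$ differ in at least $B/2$ places. Their indices then differ by a weighted sum of signs with variance at least $\delta^2$. By the Paley–Zygmund inequality, this difference is at least $\delta/2$ in absolute value with probability at least $3/16$.

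Both scores are at most $1/2$ except with probability $O(\bar\pi)$, and $(\log g)'\ge1/2$ wherever $g\le1/2$. For large $N$, therefore,
$$\mathbb P\{|\log(\pi_\omega/\pi_{\omega'})|\ge\delta/4\mid D=1\}\ge1/8.$$
Consequently the data-dependent set
$$\Omega=\big\{\omega:\ \mathbb P(|\log(\widehat\pi/\pi_\omega)|\ge\delta/8\mid D=1)<1/16\big\}$$
has Hamming diameter less than $B/2$. Its uniform measure is at most $2^BK^{-B/2}\le K^{-B/4}$.

Apply data processing to the event $\{\omega\in\Omega\}$, comparing the joint law of $\omega$ and the data with the product of their marginals. This form of Fano's inequality gives
$$\mathbb P(\omega\in\Omega)\le\frac{B+(B/32)\log K+\log2}{(B/4)\log K}\le\frac12$$
when $K_0$ is large. Since $\omega\notin\Omega$ implies (A.5), part (a) follows.

**Step 5: proof of (b).** Solve the Lasso using only the intercept and the shift coordinates, and let $\check\pi_i$ be the fitted values. The optimality condition for the intercept gives $\sum_i\check\pi_i\le\sum_iR_i+N\lambda_N$. Hence $\sum_i(R_i-\check\pi_i)^2\le Cn$ w.p.a. 1.

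Condition on all labels, strata and shift coordinates, which fixes the $\check\pi_i$. For any other coordinate $j$, the variables $X_{ij}$ remain independent across $i$. We have $\mathbb E(X_j\mid\mathcal G)=0$, and (A.6) gives $|\mathbb E(X_j\pi\mid\mathcal G)|\le C\mu_Dg'(z)$. Hence
$$|\mathbb E(X_j\mid\mathcal G,R)|\le C\mu_D\{R+g(z)\}.$$
Uniformly in $j$, the conditional mean of $\sum_i(R_i-\check\pi_i)X_{ij}$ is thus at most $C\sum_i\mu_{D_i}\{R_i+g(z_i)\}$ in absolute value. By (A.7) and $\epsilon e^{-b}\le1/t$, this bound has expectation $O(n\mu)$ and variance $O(nt\mu^2)=o(n^2\mu^2)$. Hoeffding's inequality and a union bound now give, w.p.a. 1,
$$\max_j\Big|\sum_i(R_i-\check\pi_i)X_{ij}\Big|\le C\sqrt{n\log p}<N\lambda_N,$$
where the maximum is over the non-shift coordinates.

The restricted solution therefore solves the full problem. Because the inequality is strict, every solution vanishes on those coordinates. So $\widehat\pi$ is constant on $D=1$.

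In that stratum, each of the events $F_1\ge\delta/2$ and $F_1\le-\delta/2$ has probability at least $3/32$. For large $N$, the values of $\log\pi$ on the two events are at least $\delta/2$ apart. Any constant is at distance at least $\delta/4$ on one of them, which proves (A.5). ∎

### A.2 Proofs of the Main Statements

*Proof of Lemma 2.1.* For $l\ge1$, the $l$th absolute moments of $R\vec X_j$ and $\pi\vec X_j$ are at most $\bar\pi\,\mathbb E_{\mathbb Q}|\vec X_j|^l\le\bar\pi\,l!\,C^l$. Since $\log p=o(n)$, Bernstein's inequality shows that, w.p.a. 1, the subsample averages of $R\vec X_j$, $\pi\vec X_j$ and $\pi|\vec X_j|$ are all within $C\sqrt{\bar\pi\log p/N}$ of their means. Also,
$$|g(\log\bar R+F_i)-\pi(X_i)|\le\pi(X_i)\,|\bar R/\bar\pi-1|.$$
The gradient of the loss at $\gamma_0$ therefore has sup norm at most $\lambda_N/2$.

Put $\Delta=\check\gamma-\gamma_0$ and $\Delta'=\Delta/\max(1,\|\Delta\|_2)$. By convexity, the objective at $\gamma_0+\Delta'$ is at most its value at $\gamma_0$. The nonnegative first-order remainder of the loss at $\Delta'$ is then at most
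$$\tfrac12\lambda_N\big(3\|\Delta'_S\|_1-\|\Delta'_{S^c}\|_1\big).$$
So $\Delta'$ lies in the RSC cone. As observed in [15], $g'(u+\log\bar R)\ge\bar Rg'(u)$, so the remainder is at least $\bar R\kappa\|\Delta'\|_2^2$. It follows that $\|\Delta'\|_2\le Cr<1$. Hence $\Delta=\Delta'$ and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2\le C_0\sqrt s\,r$. ∎

*Proof of Theorem 3.1 and Remark 3.2.* The event (A.5) implies $\|1-\pi/\widehat\pi\|_{k,\mathbb P_X}\ge c\delta\epsilon^{1/k}$. Take $K=\lfloor p^{1/6}\rfloor$, so that $\delta\asymp r\sqrt t$. Apply Lemma A.3 with the following choices.

| Claim | $t$ | $b$ | $\epsilon$ |
|---|---|---|---|
| (a), $k<4$ | $2$ | $0$ | $1/4$ |
| (a), $k\ge4$ | $\lfloor T/3\rfloor$ | $\sqrt{\log t}$ | $e^b/t^2$ |
| (b) | $\lfloor T/3\rfloor$ | $\sqrt{\log t}$ | $e^b/t$ |

In each row $\epsilon e^{b^2/2}$ is bounded, and $\delta\epsilon^{1/k}$ has the stated order.

For Remark 3.2, take $K=K_0$, $t=\lfloor T/3\rfloor$, $b=0$ and $\epsilon=t^{-q}$. Given $D=1$, a unit linear form in $X$ is a weighted sum of signs with variance at most $t^2K_0$. Its unconditional $q$th absolute moment is therefore at most $C(1+\epsilon t^q)\le C$. Finally, $\delta\epsilon^{1/k}\asymp\sqrt{s/n}\,T^{1/2-q/k}$. ∎

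*Proof of Theorem 4.1.* Condition on the pilot and combine Lemmas 2.1 and A.2. Here $\mathbb Q_\star=\mathbb Q$. ∎

*Proof of Theorem 4.2.* With $F=\vec X^T\gamma_0$, we have $e^{-|F|}/2\le\pi/\bar\pi\le e^F$. All fixed positive and negative moments of $\pi/\bar\pi$ are therefore bounded under $\mathbb P_X$. Hölder's inequality gives $\mathbb P_X(A)\le C_\varepsilon\mathbb Q(A)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.

Fix $\zeta\ge0$ and $0<k_0\le k$ with $k_0<4+\zeta$, and choose $k_1\in(k_0,4+\zeta)$. By (4.1) and $e^{-y}\le Cy^{-\zeta/2}$,
$$\mathbb P_X(\mathcal E>zr)\le Cs^{\zeta/2}z^{-k_1},\qquad2\le z\le1/r. \tag{A.8}$$
Flooring cannot increase the log error where $\pi\ge\phi$. Hence
$$|1-\pi/\widehat\pi|\le2\mathcal E\,1(\mathcal E\le1)+(1+\pi/\phi)1(\mathcal E>1)+1(\pi<\phi).$$
We bound the $k$th moment of each term.

- For the first, use $\mathcal E^k\le\mathcal E^{k_0}$ on $\{\mathcal E\le1\}$ and integrate (A.8). This gives $Cs^{\zeta/2}r^{k_0}$.
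- For the second, $\bar\pi/\phi=r^{-o(1)}$. Hölder's inequality and (A.8) give $Cr^{-o(1)}s^{\zeta/2}r^{k_1(1-\varepsilon)}$, which is at most $Cs^{\zeta/2}r^{k_0}$ for small $\varepsilon$.
- For the third, Assumption 2.2 gives $C\exp[-c\{\log(1/r)\}^{4/3}]\le Cr^{k_0}$.

Thus
$$\mathbb E_{\mathbb P_X}|1-\pi/\widehat\pi|^k\le Cs^{\zeta/2}r^{k_0}.$$
If $k<4$, take $(\zeta,k_0)=(0,k)$. If $k\ge4$, we may assume that $\eta$ is small. Take $(\zeta,k_0)=(k-4+2k\eta,\,k)$ when $T=s$, and $(\zeta,k_0)=(0,\,4-2k\eta)$ when $T=r^{-2}$.

Since $a_N\le\bar\pi$, the weighted error is at most $\|\bar\pi/\pi\|_{3,\mathbb P_X}\|1-\pi/\widehat\pi\|_{3,\mathbb P_X}^2\le Cr^2$. ∎

*Proof of Theorem 4.3.* Note that $r^2\sqrt{\chi_N}=s\log p/(N\sqrt{a_N\bar\pi})$. Part (a) follows from (4.2), because
$$L(\widetilde\pi_N)=\mathbb E_{\mathbb Q}\{w\min(1,\mathcal E)^2\}\le\sqrt{\chi_N}\,\{\mathbb E_{\mathbb Q}\min(1,\mathcal E)^4\}^{1/2}.$$

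For the lower bounds take $K=\lfloor p^{1/6}\rfloor$. Then (A.5) implies $L(\widehat\pi)\ge c\epsilon tr^2$. Let $c_2$ be a small absolute constant.

- For (b), use Lemma A.3(a) with $t=\lfloor c_2\sqrt\chi\rfloor$, $\epsilon=1/4$ and $e^b=t^2/4$. Then $\epsilon t\asymp\sqrt\chi$.
- For (c), use Lemma A.3(b) with $t=\lfloor T/3\rfloor$, $\epsilon=c_2\sqrt{\chi/t}$ and $e^b=\epsilon t$. Then $\epsilon t\asymp\sqrt{\chi T}$.

In both cases $\epsilon e^b\asymp c_2^2\chi$. Choosing first $c_2$ small and then $\chi_0$ large makes the parameters admissible and gives $c\chi\le\chi_N\le\chi$. ∎

*Proof of Theorem 5.1.* Fix a fold, and take all norms under $\mathbb Q$. Put $\ell=\log n$ and $r_m=\sqrt{s_m\log p/n}$.

Given their number, the labeled observations used to refine the outcome model are i.i.d. with covariate law $\mathbb Q$. The corresponding law $\mathbb Q_\star$ has density between $1/2$ and $2$ with respect to $\mathbb Q$, and $n'\in[cn,n]$ w.p.a. 1. Lemma A.2 therefore applies. With $U=\min(1,\mathcal E)$ denoting the truncated PS error, w.p.a. 1,
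$$\|\widehat m-m\|_4\le Cr_m\ell^{3/4},\qquad\|U\|_4\le Cr\ell^{3/4},\qquad\mathbb Q(\mathcal E>1)\le Cr^4\ell^2.$$
Also $\widehat m\in[0,1]$.

Let $\widehat w=\bar\pi/\widehat\pi$ and $\Gamma=\bar\pi/\phi_N(s)=\sqrt{\chi_N}/(r^2\ell^2)$. Then
$$|\widehat w-w|\le2\min(w,\Gamma)U+\Gamma1(\mathcal E>1)+w1(w>\Gamma). \tag{A.9}$$
The three terms have $L_{4/3}$ norms at most $2\sqrt{\chi_N}\|U\|_4$, $C\Gamma r^3\ell^{3/2}$ and $\chi_N^{3/4}\Gamma^{-1/2}$, respectively. Thus
$$\|\widehat w-w\|_{4/3}\le C\sqrt{\chi_N}\,r\ell.$$
Next, $\mathbb E_{\mathbb Q}\{w^21(w>\bar\pi/x)\}=\chi_N\Lambda_N(x)$. Squaring (A.9) and using (5.1) gives
$$\|\widehat w-w\|_2^2\le C\big[\Gamma\sqrt{\chi_N}\|U\|_4^2+\Gamma^2r^4\ell^2+\chi_N\Lambda_N\{\phi_N(s)\}\big]=o(\chi_N).$$
Similarly, with $\Gamma_m=\bar\pi/\phi_N(s_m)$,
$$\|w(\widehat m-m)\|_2^2\le\Gamma_m\sqrt{\chi_N}\|\widehat m-m\|_4^2+\chi_N\Lambda_N\{\phi_N(s_m)\}=o(\chi_N).$$

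The estimated summand of $\widehat\theta_{\rm DRSS}$ differs from its oracle version by
$$(\widehat m-m)(1-R/\pi)+\bar\pi^{-1}R(\widehat w-w)(Y-\widehat m).$$
Given the training data, the last two bounds show that this difference has second moment $o(\chi_N/\bar\pi)=o(1/a_N)$. Its mean is $\mathbb E_{\mathbb Q}\{(w-\widehat w)(\widehat m-m)\}$. By Hölder's inequality and (5.1), the absolute value of the mean is at most
$$C\sqrt{\chi_N}\,r\,r_m\ell^{7/4}=o(\sqrt{\chi_N/n})=o\{(Na_N)^{-1/2}\}.$$
Conditional Chebyshev's inequality, applied to each fold, proves the expansion.

For normality, $\operatorname{Var}(\psi_1)\ge c/a_N$ and $|\psi_1|\le1+R_1/\pi(X_1)$. For each $\varepsilon>0$ and large $N$,
$$a_N\mathbb E\big[\psi_1^21\{|\psi_1|>\varepsilon\sqrt{N/a_N}\}\big]\le4\Lambda_N\big(2\varepsilon^{-1}\sqrt{a_N/N}\big)\to0.$$
The Lindeberg–Feller theorem completes the proof. ∎
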